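\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The query complexity of separable mixtures\\ of sparse linear classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle holds $\ell$ unknown $k$-sparse unit vectors. It answers a query $v$ with the sign of the inner product between $v$ and a random one of them. Gandikota, Mazumdar and Pal showed how to recover all the vectors when the supports are \emph{separable}, meaning that each has a coordinate of its own, and asked whether their bounds are optimal. We determine the query complexity of their problem, up to logarithmic factors, for every number of adaptive stages. For $\ell\ge2$, recovery to error $\eps$ in $r$ stages takes
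\[
\tilde\Theta\big(\ell^2k^2/\eps\big)\ \text{ queries if } r=1,\qquad
\tilde\Theta\Big(\ell^2k\cdot\min\big\{(k/\eps)^{1/r},\ \eps^{-1/(r-1)}\big\}\Big)\ \text{ queries if } r\ge2 .
\]
Support recovery takes $\tilde\Theta(\ell^2k^2)$ queries in one stage and $\tilde\Theta(\ell^2k)$ in two or more. In particular, their single-stage bound $\tilde O(\ell^{\ell+3}k^{\ell+2}/\eps)$ can be made polynomial, but the rate $k/\eps$ of 1-bit compressed sensing is unattainable even for two vectors. The lower bounds hold for randomized algorithms and noiseless labels.
\end{abstract}

\section{Introduction}

When labels come from several populations, a single hyperplane may not explain them. A mixture of linear classifiers models such data by $\ell$ hyperplanes, one of which is picked at random to label each point \cite{SIM14,CDV22}. Gandikota, Mazumdar and Pal \cite{GMP20} introduced the version in which the normal vectors are $k$-sparse and the learner chooses the points. Their results for general $\ell$ assume that every classifier uses a feature that no other classifier uses. They left open the optimality of these results, and asked in particular for a lower bound that captures the dependence on $\ell$. This paper answers both questions up to logarithmic factors.

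\paragraph{1-bit compressed sensing.}
For $\ell=1$, a single batch of $\tilde O(k/\eps)$ Gaussian queries determines the vector to error $\eps$ \cite{JLBB13}. A batch of $O(k\log n)$ sparse random queries finds its support with high probability. A lower bound of order $k^2\log n/\log k$ is known for support recovery by \emph{universal} schemes, where one query matrix must work for all vectors \cite{ABK17}. That bound does not apply to randomized queries that need only succeed with high probability on each instance, which is the setting here.

\paragraph{Mixture of sparse linear classifiers.}
Table~\ref{tab} lists the bounds under separability. Li and Mazumdar \cite{LM26} recently improved the support recovery bounds of \cite{GMP20}. Their decoders also run in time sublinear in $n$, which we do not attempt. Support recovery without separability is treated in \cite{GMP21}, at a cost quasi-polynomial in $\ell$, and by Polyanskii \cite{Pol21}, who also studies approximate recovery under a mild structural hypothesis.

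\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
Task & Stages & Earlier upper bound & This paper (upper and lower)\\
\hline
Support & $1$ & $\ell^6k^3$ \cite{GMP20}, $\ \ell^5k^3$ \cite{LM26} & $\ell^2k^2$\\
Support & $2$ & $\ell^4k^2$ \cite{LM26} & $\ell^2k$\\
Support & unrestricted & $\ell^4k$ \cite{LM26} & $\ell^2k$\\
$\eps$-recovery & $1$ & $\ell^{\ell+3}k^{\ell+2}/\eps$ \cite{GMP20} & $\ell^2k^2/\eps$\\
$\eps$-recovery & $2$ & $\ell^6k^3+\ell^3k/\eps$ \cite{GMP20} & $\ell^2k\min\{\sqrt{k/\eps},\,1/\eps\}$\\
$\eps$-recovery & $r\ge2$ & & $\ell^2k\min\{(k/\eps)^{1/r},\,\eps^{-1/(r-1)}\}$\\
\hline
\end{tabular}
\caption{Query complexity under separability, without logarithmic factors.}\label{tab}
\end{table}

\paragraph{Technical take-away.}
Our hard instance consists of pairs of nearly opposite vectors, each with one small private coordinate. The two labels of a pair cancel unless the query puts its largest entry on a private coordinate. In the first stage the learner does not know where these coordinates are, so this happens with probability about $1/k$. This accounts for the extra factor $k$.

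The factor $\ell^2$ is harder to prove in later stages. A learner who knows the private coordinates can force all but one of the classifiers to answer $+1$. It can also query many classifiers together with little interference, provided that each of them rarely answers $-1$. The problem thus reduces to learning one halfspace when only one of the two labels has a cost, as in the auditing model of \cite{SSS13}. Counting cells of a hyperplane arrangement is too weak here, because the number of cells lying in few of the halfspaces can be very large. We prove that a random point of a polytope nevertheless has low \emph{entropy} among such cells (Lemma~\ref{lem:entropy}).

\paragraph{Organization.}
Sections~\ref{sec:prob} and~\ref{sec:contri} state the problems and the results, and Section~\ref{sec:prelim} collects tools. Section~\ref{sec:supp} treats support recovery. The algorithm for $\eps$-recovery is in Section~\ref{sec:upper}, and the main lower bound is in Section~\ref{sec:lower}.

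\section{Problem Statement}\label{sec:prob}

The unknowns are unit vectors $\beta^1,\dots,\beta^\ell\in\R^n$ whose supports $A_i=\supp(\beta^i)$ have size at most $k$. The \emph{label} that $\beta^i$ gives to $v\in\R^n$ is $\sign\ip{v}{\beta^i}$, where $\sign(0)=+1$. On a query $v$, the oracle draws a fresh uniform $i\in[\ell]$ and returns this label. A coordinate is \emph{private} if it belongs to exactly one $A_i$.

\begin{assumption}\label{as}
Every $A_i$ contains a private coordinate. All nonzero entries have magnitude at least $\eta$, where $\eta>0$ is known.
\end{assumption}

The first condition is Assumption~1 of \cite{GMP20}. A bound such as $\eta=1/\mathrm{poly}(n)$ is used there to choose a sufficiently large query entry, and we use $\eta$ for the same purpose. Our upper bounds do not depend on its value.

\begin{prob}[Support recovery]
Output $A_1,\dots,A_\ell$ in some order.
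\end{prob}

\begin{prob}[$\eps$-recovery]
Output unit vectors $\hat\beta^1,\dots,\hat\beta^\ell$ with $\min_\pi\max_i\|\beta^i-\hat\beta^{\pi(i)}\|_2\le\eps$, where $\pi$ ranges over permutations of $[\ell]$.
\end{prob}

An \emph{$r$-stage algorithm} submits $r$ batches of queries. Each batch may depend on random coins and on the responses to earlier batches. Repetitions count as separate queries, and the cost is the worst-case total. An algorithm \emph{solves} a problem if it succeeds with probability at least $2/3$ on every instance satisfying Assumption~\ref{as}.

\section{Our contributions}\label{sec:contri}

Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides a fixed power of $\log(n/\eps)$, or of $\log n$ for support recovery.

\paragraph{Support recovery:}
A second stage saves a factor of about $k$, and further stages save only logarithmic factors.

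\begin{thm}\label{thm:suppup}
Under Assumption~\ref{as}, the supports can be recovered with probability $1-\delta$, for any $\delta\le1/3$, by a single stage of $O\big(\ell^2k^2\log(\ell k/\delta)+\ell^2k\log(n/\delta)\big)$ queries. They can be recovered with probability $1-1/n$ by $\tilde O(\ell^2k)$ queries in two stages.
\end{thm}

\begin{thm}\label{thm:supplow}
Let $\ell\ge2$, $k\ge3$ and $n\ge2\ell k$.
\begin{enumerate}
\item[(a)] If $\eta\le(\ell k)^{-6}$, every single-stage algorithm that solves support recovery makes at least $c\ell^2k^2$ queries.
\item[(b)] If $\eta\le k^{-1/2}$, every algorithm that solves support recovery or $\frac13$-recovery, in any number of stages, makes at least $c\ell^2k\log\frac{n}{\ell k}$ queries.
\end{enumerate}
\end{thm}

\paragraph{Approximate recovery:}
Define
\[
\Phi_1=k/\eps,\qquad \Phi_r=\min\big\{(k/\eps)^{1/r},\ \eps^{-1/(r-1)}\big\}\quad(r\ge2).
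\]
The first term attains the minimum exactly when $\eps\le k^{1-r}$.

\begin{thm}\label{thm:up}
Under Assumption~\ref{as}, for every $r\ge1$ and $\eps\le1/2$, there is an $r$-stage algorithm for $\eps$-recovery that makes $\tilde O(\ell^2k\,\Phi_r)$ queries and succeeds with probability at least $1-1/n$.
\end{thm}

The decoder needs only empirical averages and linear programming. Our main result is the matching lower bound.

\begin{thm}\label{thm:low}
There is an absolute constant $\eps_0>0$ with the following property. Let $\ell\ge2$, $k\ge3$, $n\ge2\ell k$, $\eps\le\eps_0$ and $\eta\le(\eps/(\ell k))^5$. For every $r\ge1$, every $r$-stage algorithm that solves $\eps$-recovery makes at least
\[
\frac{c\,\ell^2k\,\Phi_r}{\log^C(\ell k/\eps)}
\]
queries.
\end{thm}

\section{Preliminaries}\label{sec:prelim}

\subsection{Halfspaces and information}

A \emph{halfspace} in $\R^d$ is a set $\{a>0\}$ or $\{a\ge0\}$, where $a$ is affine and possibly constant. For a list $V$ of halfspaces, the \emph{pattern} $x_V(u)\in\{0,1\}^V$ records which of them contain $u$. The \emph{depth} $|x_V(u)|$ is the number that do. The patterns have VC dimension at most $d$, so Sauer's lemma gives
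\begin{equation}\label{eq:sauer}
\#\{x_V(u):u\in\R^d\}\le\min\big\{(|V|+1)^d,\ (e(1+|V|/d))^d\big\}.
\end{equation}

The next lemma is the VC bound for consistent learners. It applies because two unit vectors disagree on a Gaussian query with probability equal to their angle divided by $\pi$.

\begin{lem}[\cite{BEHW89}; see also \cite{JLBB13}]\label{lem:gauss}
Fix a unit vector $\beta\in\R^k$ and $0<\rho\le1$. Draw $C\rho^{-1}(k\log(2/\rho)+\log(1/\delta))$ standard Gaussian vectors. With probability at least $1-\delta$, every unit vector that labels them as $\beta$ does is within distance $\rho$ of $\beta$.
\end{lem}

We use four standard facts.
\begin{enumerate}
\item[(F1)] $I(X;Y\mid W)\le\E\,\KL(P_{Y\mid X,W}\,\|\,Q_W)$ for any law $Q_W$ determined by $W$.
\item[(F2)] (Donsker--Varadhan) $\E_\mu f\le\KL(\mu\|\nu)+\log\E_\nu e^f$.
\item[(F3)] (Fano) Let $X$ be independent of $W$. Suppose a set determined by $(Y,W)$ always has measure at most $\omega$ under the law of $X$, and contains $X$ with probability at least $1-\delta$. Then $I(X;Y\mid W)\ge(1-\delta)\log(1/\omega)-\log2$.
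\item[(F4)] If $X\sim\Bin(t,p)$, then $\E\frac1{1+X}\le\frac1{(t+1)p}$.
\end{enumerate}

\subsection{The effect of one pair on a response}

Two of our hard instances consist of $\ell'=\lfloor\ell/2\rfloor\ge\ell/3$ independent pairs $(\beta^{2i-1},\beta^{2i})$. Pair $i$ is supported in a block $I_i$ of $k+1$ coordinates, and the blocks are disjoint subsets of $[n-1]$. If $\ell$ is odd, we add $\beta^\ell=e_n$. A query is \emph{active} on a block if it is not identically zero there.

\begin{defn}
Fix a query $v$ and a pair $i$. Let $\mathsf{pos}_i(v)$ and $\mathsf{neg}_i(v)$ count the labels $+1$ and $-1$ among the other $\ell-2$ vectors. The label with the smaller count is \emph{rare for $i$}, with ties resolved as $-1$. The \emph{weight} of $v$ for $i$ is
\[
w_i(v)=\frac{1}{\ell\,\big(1+\min\{\mathsf{pos}_i(v),\mathsf{neg}_i(v)\}\big)} .
\]
\end{defn}

\begin{lem}\label{lem:weight}
Fix $v$ and the labels outside pair $i$, and write $w=w_i(v)$. Let $P,P'$ be the laws of the response under two choices of the labels of pair $i$. Then $\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2\le8w$. Moreover, for $0<\xi\le1/2$,
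\[
\KL\big(P\,\|\,(1-\xi)P'+\xi/2\big)\le2\xi+Cw\log(1/\xi)\,\one[P\ne P'].
\]
\end{lem}

\begin{proof}
If $t$ outside vectors have label $y$, then $P(y),P'(y)\in[t/\ell,(t+2)/\ell]$. The first claim follows from $(\sqrt{t+2}-\sqrt t)^2\le4/(t+1)$.

For the second claim, let $t$ be the count of the rare label, and let $p,p'$ be its probabilities under $P,P'$. The divergence is at most $2\xi+\KL(P\|P')$, which settles the case $P=P'$. If $t\ge1$, then
\[
\KL(P\|P')\le\frac{(p-p')^2}{p'(1-p')}\le\frac8{\ell t}\le16w .
\]
If $t=0$, then $w=1/\ell$ and $p,p'\le2/\ell$. The divergence is then at most $p\log(2/\xi)+2p'+2\xi$ when $\ell\ge4$, and at most $\log(2/\xi)$ when $\ell\le3$.
\end{proof}

In each lower bound we draw the instance at random, and then fix the algorithm's coins without lowering its average success probability.

\section{Support Recovery}\label{sec:supp}

\subsection{Proof of Theorem~\ref{thm:suppup}}

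Let $p=1/(10k)$. A \emph{sparse query} has independent entries, each standard Gaussian with probability $p$ and zero otherwise. As in \cite{GMP20}, we count the supports that contain a given coordinate or pair of coordinates. We estimate the counts by correlation, in place of the cover-free families used there.

\begin{lem}\label{lem:freq}
Fix $T\subseteq[n]$ with $|T|\in\{1,2\}$. From $C\ell^2k^{|T|}\log(2/\delta)$ or more sparse queries, one can decide with probability $1-\delta$ whether the number of supports containing $T$ is $0$, $1$, or at least $2$.
\end{lem}

The second tool is a non-adaptive procedure that learns the vectors from their private coordinates. Let $\Pi$ be the set of all private coordinates.

\begin{lem}\label{lem:start}
Let $0<\rho\le1$. With probability $1-\delta$, one stage of queries yields for every $i$ the support $A_i$, a private coordinate $a_i\in A_i$, the sign of $\beta^i_{a_i}$, and a unit vector supported in $A_i$ within distance $\rho$ of $\beta^i$. Up to a fixed power of $\log(n/(\rho\delta))$, the number of queries is $\ell^2k^2/\rho$. It is $\ell^2k/\rho$ if $\Pi$ is known beforehand.
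\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:suppup}]
Make the stated number of sparse queries. By Lemma~\ref{lem:freq} and a union bound, we classify correctly all $n$ singletons and the at most $\ell^2k^2$ pairs inside $\bigcup_iA_i$. The singletons identify $\bigcup_iA_i$ and $\Pi$. For $a\in\Pi$, the support containing $a$ consists of $a$ and those $j$ for which some support contains $\{a,j\}$. By separability, this lists every support.

With two stages, first find $\Pi$ using $O(\ell^2k\log n)$ sparse queries. Then apply Lemma~\ref{lem:start} with $\rho=1$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:freq} and Lemma~\ref{lem:start}}

\begin{proof}[Proof of Lemma~\ref{lem:freq}]
Let $y$ be the response to a sparse query $v$. Given $\supp(v)$, the label of $\beta^i$ is $+1$ if $\supp(v)$ misses $A_i$, and is a fair sign otherwise. The variables $\psi_j=1-\one[v_j\ne0]/p$ are independent, have mean zero, and equal $1$ when $v_j=0$. Hence $X=\ell y\prod_{j\in T}\psi_j$ satisfies
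\[
\E X=\sum_{i:\,T\subseteq A_i}(1-p)^{|A_i|}.
\]
Each summand lies in $[0.9,1]$, so it is enough to estimate $\E X$ within $1/4$. Since $|X|\le\ell p^{-|T|}$ and $\E X^2\le\ell^2p^{-|T|}$, Bernstein's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
By including $O(\ell^2k\log(n/\delta))$ sparse queries in the stage, we may assume that $\Pi$ is known when we decode. For $R\subseteq[n]$, say that $a\in R$ \emph{tags} $\beta^i$ if $a$ is private and $R\cap A_i=\{a\}$.

\emph{Reading labels through a tag.} Given $R$ and $g\in\R^n$, put $\Inf=(1+\|g\|_2)/\eta$ and query
\[
g+\Inf\sum_{a\in R}\zeta_ae_a .
\]
Here the $\zeta_a$ are independent and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Let $y$ be the response, and let $\chi_a=1$ if $\zeta_a=0$ and $\chi_a=-1$ otherwise.

Suppose $a\in R$ is a private coordinate of $\beta^i$. The other vectors contribute nothing to $\E[y\chi_a]$, because their labels are independent of $\zeta_a$. If $a$ tags $\beta^i$, the label of $\beta^i$ is $\sign\ip g{\beta^i}$ when $\zeta_a=0$ and a fair sign otherwise. Thus
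\begin{equation}\label{eq:tag}
\E[\ell y\chi_a]=\tfrac12\,\sign\ip g{\beta^i}.
\end{equation}
In particular, this equals $\frac12$ for $g=0$. If $a$ does not tag $\beta^i$, take $g=0$ and let $X=\sum_{b\in R}\zeta_b\beta^i_b$. The symmetry $\zeta\mapsto-\zeta$ gives
\[
\E[\ell y\chi_a]=\E[\chi_a\one[X=0]]\le\Pr[\zeta_a=0,\ X=0]\le\tfrac14 ,
\]
since $X$ involves a second variable $\zeta_b$. Repeat each query $\ell^2$ times a logarithmic factor, with fresh $\zeta$. By Hoeffding's inequality, we learn which elements of $R$ are tags, and the label that each tagged vector gives to $g$.

\emph{Choosing the vectors $g$.} Besides $g=0$, use the following.
\begin{itemize}
\item The indicator vector of $R$. Its label is the sign of the entry at the tag.
\item Both $g$ and $-g$ for $O(k\log(n/\delta))$ sparse queries $g$. Almost surely, both labels are $+1$ exactly when $\supp(g)$ misses $A_i$. A fixed $j\notin A_i$ is covered by such a $g$ with probability at least $0.9p$ in each draw. These labels therefore determine $A_i$.
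\item The Gaussian vectors of Lemma~\ref{lem:gauss}, drawn in $\R^n$ and restricted to $A_i$ when decoding. They give the estimate.
\end{itemize}
Up to logarithmic factors, each set $R$ costs $\ell^2k/\rho$ queries.

\emph{Choosing the sets $R$.} A random subset of $[n]$ of density $p$ contains a tag of $\beta^i$ with probability at least $0.9p$. Hence $O(k\log(\ell/\delta))$ such sets tag every vector.

If $\Pi$ is known beforehand, take instead $O(\log(\ell/\delta))$ random subsets of $\Pi$ of density $2^{-s-1}$, for each $s=0,\dots,\lceil\log_2k\rceil$. If the number of private coordinates of $\beta^i$ lies in $(2^{s-1},2^s]$, such a subset contains exactly one of them with probability at least $1/8$.

Distinct vectors have distinct supports, so we can discard repeated recoveries of the same vector. A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:supplow}}

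\begin{proof}[Proof of part (a)]
Suppose the algorithm makes $m\le\ell^2k^2$ queries, and put $\gamma=1/(100\ell^2k^2)$. In each block $I_i$, choose a uniform ordered triple $(a_i,b_i,c_i)$ of distinct coordinates, and let $B_i$ be the other $k-2$ coordinates. Independently draw $u_i$ uniformly from $[1,2]^{B_i}\cup[-2,-1]^{B_i}$, and a uniform bit $\theta_i$. Set
\[
\beta^{2i-1}\propto u_i+\gamma e_{a_i}+\theta_i\gamma e_{c_i},\qquad
\beta^{2i}\propto u_i+\gamma e_{b_i}+(1-\theta_i)\gamma e_{c_i}.
\]
These vectors are $k$-sparse and separable, and their nonzero entries have magnitude at least $\gamma/(2\sqrt k)\ge\eta$. Given the triples, the supports determine every $\theta_i$.

For a query $v$, let $s=\max_{j\in B_i}|v_j|$. Call $j\in\{a_i,b_i,c_i\}$ \emph{high} if $|v_j|>s$. Modify the oracle by omitting from the inner products those of $a_i,b_i,c_i$ that are not high. This changes nothing if $s=0$. Otherwise the omitted terms total at most $2\gamma s$ in magnitude, while $\ip v{u_i}$ has density at most $1/s$. So each response changes with probability at most $4\gamma$, and the success probability drops by at most $0.04$. From now on, all labels and weights refer to the modified oracle.

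The bit $\theta_i$ affects the law of the response only on the event $E_i(v)$ that $c_i$ and at least one of $a_i,b_i$ are high. Indeed, if $c_i$ is not high it is omitted. If neither $a_i$ nor $b_i$ is high, flipping $\theta_i$ only swaps the two labels. By symmetry of the random triple, $\Pr[E_i(v)]\le2/\binom k2\le6/k^2$, and the event requires $v$ to be active on $I_i$.

Suppose $v$ is active on $t\ge1$ blocks. In an active block $I_j$, the first coordinate maximizing $|v|$ lies in $B_j$ with probability $(k-2)/(k+1)\ge1/4$. Both labels then equal the fair sign $\sign\ip v{u_j}$. Hence, for an active block $i$, each of $\mathsf{pos}_i(v)$ and $\mathsf{neg}_i(v)$ stochastically dominates $\Bin(t-1,1/8)$. By (F4), $\E w_i(v)\le16/(\ell t)$. Since $w_i(v)$ is independent of block $i$,
\[
\sum_i\E\big[w_i(v)\one[E_i(v)]\big]\le\frac{96}{\ell k^2}.
\]
Summing over the queries, some $i$ satisfies $\sum_v\E[w_i(v)\one[E_i(v)]]\le288m/(\ell^2k^2)$.

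Reveal the whole instance except this $\theta_i$. The responses are independent under either value of $\theta_i$, and squared Hellinger distance is subadditive over products. By Lemma~\ref{lem:weight} and Jensen's inequality, the expected total variation distance between the two laws of the responses is at most $C\sqrt{m/(\ell^2k^2)}$. Guessing $\theta_i$ with probability $2/3-0.04$ therefore requires $m\ge c\ell^2k^2$.
\end{proof}

For part (b) we reveal a random half of the vectors. This is a form of the cut-set bound for multiple-access channels with feedback (compare \cite{Tho87}).

\begin{proof}[Proof of part (b)]
Let $q=\lfloor n/(\ell k)\rfloor\ge2$. The Gilbert--Varshamov bound gives a code $\mathcal C\subseteq[q]^k$ of distance at least $k/4$ and size at least $q^{k/6}$. Give each vector its own $k$ groups of $q$ coordinates. Independently for each vector, choose a uniform codeword, and put $k^{-1/2}$ at the coordinate that it specifies in each group. Distinct vectors of this form are at distance at least $1/\sqrt2>2/3$. So either task identifies all the codewords.

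Let $S\subseteq[\ell]$ be uniform and independent of the instance and of the responses $Y_1,\dots,Y_m$. Fix the instance and $Y_1,\dots,Y_{t-1}$. Suppose the next query has $a$ negative and $b$ positive labels. Let $X\sim\Bin(a,\frac12)$ and $X'\sim\Bin(b,\frac12)$ count those that come from vectors outside $S$. We predict the probability $p=a/\ell$ of a negative response by $\hat p=(X+1)/(X+X'+2)$. Independence of $X,X'$ and (F4) give
\[
\E\frac1{\hat p}\le\frac{\ell+3}{a+1},\qquad \E\frac1{1-\hat p}\le\frac{\ell+3}{b+1}.
\]
Consequently,
\[
\E\,\KL\big(\mathrm{Ber}(p)\|\mathrm{Ber}(\hat p)\big)\le\E\Big[\frac{p^2}{\hat p}+\frac{(1-p)^2}{1-\hat p}\Big]-1\le\frac3\ell .
\]
The prediction uses only $S$, the vectors outside $S$, and earlier responses. By the chain rule, (F1) and (F3),
\[
\frac{3m}{\ell}\ \ge\ I\big((\beta^i)_{i\in S};\,Y_1,\dots,Y_m\mid S,(\beta^i)_{i\notin S}\big)\ \ge\ \frac\ell3\log|\mathcal C|-\log2 .
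\]
This proves the claim unless $\ell k\log q$ is bounded by a constant. In that case it follows from $m\ge1$.
\end{proof}

\section{Multi-stage Approximate Recovery (Proof of Theorem~\ref{thm:up})}\label{sec:upper}

Once Lemma~\ref{lem:start} has been applied, each further stage shrinks the error by a prescribed factor. We combine the modified Gaussian queries of \cite{GMP20} with localization around the current estimate, a standard device in active learning and adaptive quantization \cite{BBZ07,BFNPW17}.

\begin{lem}\label{lem:zoom}
Suppose the output of Lemma~\ref{lem:start} is known, with accuracy $\sigma\le1$. For $0<\rho\le1$, one more stage improves the accuracy to $\sigma\rho$ with probability $1-\delta$. It uses $\ell^2k/\rho$ queries, up to a fixed power of $\log(n/(\rho\delta))$.
\end{lem}

\begin{algorithm}[h]
\caption{\textsc{$\eps$-Recovery in $r$ stages}}\label{alg}
\begin{algorithmic}[1]
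\STATE Set $\rho=1/\Phi_r$.
\IF{$\eps\le k^{1-r}$}
\STATE In stage 1, apply Lemma~\ref{lem:start} with accuracy $k\rho$.
\ELSE
\STATE In stage 1, find $\Pi$ by Lemma~\ref{lem:freq}.
\STATE In stage 2, apply Lemma~\ref{lem:start} with accuracy $\rho$ and with $\Pi$ known.
\ENDIF
\STATE In each remaining stage, apply Lemma~\ref{lem:zoom} with factor $\rho$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
We may assume $r\le\lceil\log(k/\eps)\rceil$, since $\Phi_r\le e$ at that value and $\Phi_r\ge1$ always. Run Algorithm~\ref{alg}, allowing failure probability $1/(nr)$ in each stage. In the first branch, $\rho=(\eps/k)^{1/r}\le1/k$ and the final error is $k\rho^r=\eps$. In the second branch, $r\ge2$ and the final error is $\rho^{r-1}=\eps$. In both, every stage costs $\tilde O(\ell^2k/\rho)$ queries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zoom}]
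To obtain the label that $\beta^i$ gives to $g$, query $g+\Inf\sum_{j\ne i}\sign(\beta^j_{a_j})e_{a_j}$, where $\Inf=(1+\|g\|_2)/\eta$. The label of $\beta^i$ is unchanged, and all other labels are $+1$. So it suffices to repeat the query $\ell$ times a logarithmic factor and see whether $-1$ appears.

Work in $\R^{A_i}$, and let $\hat\beta$ be the current estimate. Since $\ip{\beta^i}{\hat\beta}\ge1/2$, we can write $\beta^i\propto\hat\beta+\sigma z$ with $z\perp\hat\beta$ and $\|z\|_2\le2$. Let $T$ be the symmetric map that fixes $\hat\beta$ and multiplies $\hat\beta^\perp$ by $1/\sigma$. The label that $\beta^i$ gives to $Tg$ is $\sign\ip g{\hat\beta+z}$.

Apply Lemma~\ref{lem:gauss} to estimate the direction of $\hat\beta+z$ within $c\rho$. This direction has inner product at least $1/\sqrt5$ with $\hat\beta$. For small $c$, rescaling the estimate therefore gives $\hat\beta+z'$ with $z'\perp\hat\beta$ and $\|z'-z\|_2\le\rho$. Normalization is $1$-Lipschitz outside the open unit ball, so the direction of $\hat\beta+\sigma z'$ is within $\sigma\rho$ of $\beta^i$. Do this for all $\ell$ vectors in the same stage.
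\end{proof}

\section{Lower bound for $\eps$-recovery (Proof of Theorem~\ref{thm:low})}\label{sec:lower}

The proof uses the following geometric lemma, proved in Section~\ref{sec:geom}. Polytopes are bounded, convex and full-dimensional, and $U_K$ is the uniform law on $K$.

\begin{lem}\label{lem:entropy}
Let $N\ge16$, let $K\subset\R^d$ be a polytope with at most $N$ facets, and let $V$ be a list of at most $N$ halfspaces. Let $u$ have law $\mu$, with $\KL(\mu\|U_K)=D<\infty$ and expected depth $\E|x_V(u)|=M$. Then
\[
H(x_V(u))\le d\log(1+M/d)+Cd\log\log N+CD\log N .
\]
\end{lem}

The count \eqref{eq:sauer} gives the leading term $d\log(1+N/d)$. The lemma replaces the number of halfspaces by the expected depth, provided that $\mu$ is close to uniform.

\subsection{The hard instance}

Put $Z=\ell k/\eps$. If $r>\log Z$, then $\Phi_r\le e$ and Theorem~\ref{thm:supplow}(b) proves the claim. So assume $r\le\log Z$. We may also assume that the algorithm makes at most $\ell^2k^2/\eps=\eps Z^2$ queries.

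Run $O(\log(1/\eps))$ independent copies in parallel. Return an output that is within $2\eps$ of more than half of the outputs, in the distance that defines $\eps$-recovery. The new algorithm has $r$ stages, and has error at most $3\eps$ with probability at least $1-\eps$. For small $\eps_0$, its number $m$ of queries is at most $Z^2$. It suffices to prove the lower bound for $m$.

Let $d=k-2\ge k/3$ and $\gamma=Z^{-4}$. In each block $I_i$, choose a uniform ordered pair $(a_i,b_i)$ of distinct coordinates. Independently draw $u_i$ uniformly from $[1,2]^d$. Let $\tilde u_i\in\R^n$ have the entries $(1,u_i)$ on the other $k-1$ coordinates of the block, and zeros elsewhere. Set
\[
\beta^{2i-1}\propto\tilde u_i+\gamma e_{a_i},\qquad \beta^{2i}\propto-\tilde u_i+\gamma e_{b_i}.
\]
Assumption~\ref{as} holds because $\gamma/(2\sqrt k)\ge\eta$. Fix the algorithm's coins, so that its first-stage queries are deterministic.

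A first-stage query $v$ \emph{exposes} pair $i$ if it is active on $I_i$ and the first coordinate of $I_i$ maximizing $|v_j|$ is $a_i$ or $b_i$. Suppose $v$ is active on $I_i$ but does not expose the pair, and let $s=\max_{j\in I_i}|v_j|$. Then the two labels are opposite unless $|\ip v{\tilde u_i}|\le\gamma s$.

This exception has probability at most $8k\gamma$. Indeed, if some entry of $u_i$ has a coefficient of magnitude at least $s/(4d)$, then $\ip v{\tilde u_i}$ has density at most $4d/s$. Otherwise the maximum $s$ is attained at the fixed entry $1$, and $|\ip v{\tilde u_i}|\ge s/2$.

Modify the oracle \emph{in the first stage only}, so that each active, unexposed pair has the labels $(+1,-1)$. The two experiments can be coupled to agree except with probability $4m\ell k\gamma\le\eps$. We work with the modified oracle from now on. The failure probability is at most $2\eps$, and a first-stage response depends on $u_i$ only if the query exposes pair $i$.

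\begin{lem}\label{lem:budget}
For a query $v$, let $\mathsf{rare}_i(v)\in\{0,1,2\}$ be the number of vectors of pair $i$ whose label is rare for $i$. There is a pair $i$ for which
\[
M_1:=\E\sum_{\substack{v\text{ in stage }1\\ v\text{ exposes }i}}2w_i(v)\le\frac{36m}{\ell^2k},
\qquad
M_2:=\E\sum_{v\text{ in stages }2,\dots,r}w_i(v)\,\mathsf{rare}_i(v)\le\frac{36m}{\ell^2}.
\]
\end{lem}

\begin{proof}
Suppose a first-stage query is active on $t\ge1$ blocks. It exposes these pairs independently, each with probability $2/(k+1)\le1/2$. Every active, unexposed pair supplies one label of each sign. For an active $i$, (F4) gives $\E w_i(v)\le2/(\ell t)$, and $w_i(v)$ is independent of block $i$. So the query contributes at most $8/(\ell k)$ to the sum of $M_1$ over all pairs.

Now consider a later query, and suppose that $t\ge1$ of all $\ell$ vectors have the label $y$. If $y$ is rare for $i$, then $w_i(v)\le1/(\ell\max\{1,t-1\})\le2/(\ell t)$. The vectors with label $y$ therefore contribute at most $2/\ell$ to $\sum_iw_i(v)\mathsf{rare}_i(v)$. There are two labels, so this sum is at most $4/\ell$.

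Thus $kM_1+M_2$ sums to at most $12m/\ell$ over the $\ell'\ge\ell/3$ pairs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

\begin{proof}
Fix the pair $i$ from Lemma~\ref{lem:budget} and write $u=u_i$. Let $W$ consist of all the coordinates $(a_j,b_j)$ and all $u_j$ with $j\ne i$. Given $W$, the point $u$ is uniform on $K_0=[1,2]^d$.

Given $W$, each query $v$ defines two halfspaces in $\R^d$. They are the sets of $u$ for which $\beta^{2i-1}$, respectively $\beta^{2i}$, has the rare label. Give both the weight $w_i(v)$, and write $w_h$ for the weight of a halfspace $h$. Let $V_s$ list the halfspaces from stage $s$, keeping only exposing queries when $s=1$. Then $V_s$ and its weights are determined by $W$ and the earlier responses. The responses $Y_s$ of stage $s$ depend on $u$ only through $x_{V_s}(u)$.

\paragraph{Step 1: extra observations.}
Put $N=Z^3$ and $\kappa=\log^4N$. In stage $s$, form $S_s\subseteq V_s$ by including each $h$ independently with probability $1-e^{-\kappa w_h}\le\kappa w_h$. We reveal the exact pattern $x_{S_s}(u)$ to an observer. The algorithm's queries are unchanged. The observer's histories are
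\[
\mathcal F_0=W,\qquad \mathcal G_s=(\mathcal F_{s-1},S_s,x_{S_s}(u)),\qquad \mathcal F_s=(\mathcal G_s,Y_s).
\]
Let $K_s$ be the closure of the part of $K_{s-1}$ that has the revealed pattern. Given $W$, there are finitely many histories. So, almost surely, $K_s$ is a full-dimensional polytope, and it has at most $2d+2m\le N$ facets.

\paragraph{Step 2: the responses add little to the extra observations.}
Let $\Delta$ be the maximum of $\sum_{h\in V_s}w_h\one[x_h\ne x'_h]$ over pairs of patterns $x,x'$ of $V_s$ that agree on $S_s$. By \eqref{eq:sauer} and a union bound, $\Pr[\Delta>t\mid\mathcal F_{s-1}]\le(N+1)^{2d}e^{-\kappa t}$. Hence $\E\Delta\le Cd\log N/\kappa$.

Using $\mathcal G_s$, choose any pattern of $V_s$ that agrees with $x_{S_s}(u)$. Predict the responses independently from this pattern, smoothed as in Lemma~\ref{lem:weight} with $\xi=N^{-2}$. The true responses are independent given $u$ and $\mathcal G_s$. So (F1) and Lemma~\ref{lem:weight} give
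\begin{equation}\label{eq:weak}
I(u;Y_s\mid\mathcal G_s)\le2m\xi+C\log N\cdot\E\Delta\le\frac{Cd}{\log^2N}.
\end{equation}

\paragraph{Step 3: the posterior stays close to uniform.}
Let $D_s=\E\,\KL(P_{u\mid\mathcal F_s}\|U_{K_s})$, so that $D_0=0$. The sample $S_s$ is independent of $u$ given $\mathcal F_{s-1}$. The chain rule for divergence, applied to the partition of $K_{s-1}$ by $S_s$, gives $\E\,\KL(P_{u\mid\mathcal G_s}\|U_{K_s})\le D_{s-1}$. Conditioning further on $Y_s$ adds exactly $I(u;Y_s\mid\mathcal G_s)$. Since $r\le\log N$, \eqref{eq:weak} yields
\begin{equation}\label{eq:deficit}
D_s\le Cd/\log N\qquad(0\le s\le r).
\end{equation}

\paragraph{Step 4: the information in the extra observations.}
Put $X=36\kappa m/(\ell^2d)$. In the first stage, $\E|S_1|\le\kappa M_1\le dX/k$. By \eqref{eq:sauer} and Jensen's inequality,
\[
H(x_{S_1}(u)\mid\mathcal F_0,S_1)\le d\log(1+X/k)+d .
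\]
For $s\ge2$, we have $\E|x_{S_s}(u)|\le\kappa M_2\le dX$. Apply Lemma~\ref{lem:entropy} on $K_{s-1}$, conditionally on $(\mathcal F_{s-1},S_s)$. Its bound is concave in $M$ and linear in $D$. Averaging and using \eqref{eq:deficit}, we get
\[
H(x_{S_s}(u)\mid\mathcal F_{s-1},S_s)\le d\log(1+X)+Cd\log\log N .
\]
Together with \eqref{eq:weak}, the chain rule now gives
\begin{equation}\label{eq:total}
\frac1d\,I(u;\mathcal F_r\mid W)\le\log(1+X/k)+(r-1)\big(\log(1+X)+C\log\log N\big)+C .
\end{equation}

\paragraph{Step 5: the information needed for recovery.}
The normalized indicator vector of $I_i$ has inner product at least $1/4$ with $\beta^{2i-1}$, and at most $0$ with every other unknown vector. Let $\hat\beta$ be the output vector with the largest such inner product. When the algorithm succeeds and $\eps_0$ is small, $\|\hat\beta-\beta^{2i-1}\|_2\le3\eps$.

Let $\Omega\subseteq K_0$ be the set of values of $u$ for which this inequality holds. We claim that $\vol(\Omega)\le(C\eps)^d$. Take $z,z'\in\Omega$, and let $\nu,\nu'\le2\sqrt k$ be the norms of $(1,z,\gamma)$ and $(1,z',\gamma)$. The normalizations of these two vectors are within $6\eps$ of each other. Comparing their first coordinates, and then their middle coordinates, gives
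\[
|\nu-\nu'|\le24k\eps,\qquad \|z-(\nu/\nu')z'\|_2\le12\sqrt k\,\eps .
\]
Fix $z'$. Since $\|z'\|_2\le\nu'$, the set $\Omega$ lies within $12\sqrt k\,\eps$ of a segment of length $48k\eps$. It is therefore covered by $C\sqrt k$ balls of radius $13\sqrt k\,\eps$. As $k\le3d$, their total volume is at most $(C\eps)^d$. By (F3),
\[
I(u;\mathcal F_r\mid W)\ge(1-2\eps)\,d\log\frac1{C\eps}-\log2\ge d\log\frac1\eps-Cd .
\]

\paragraph{Step 6: conclusion.}
Comparing with \eqref{eq:total}, we obtain
\[
\frac1\eps\le C\Big(1+\frac Xk\Big)\Big((1+X)\log^CN\Big)^{r-1}.
\]
If $r=1$ and $\eps_0$ is small, this gives $X\ge ck/\eps$. Now let $r\ge2$. If $X\le k$, it gives $1+X\ge c\,\eps^{-1/(r-1)}/\log^CN$. If $X>k$, then $1+X/k\le2(1+X)/k$, and it gives $1+X\ge c\,(k/\eps)^{1/r}/\log^CN$. Theorem~\ref{thm:supplow}(b) shows that $X\ge c$, so in all cases $X\ge c\,\Phi_r/\log^CN$. The theorem follows from $m=\ell^2dX/(36\kappa)$.
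\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{sec:geom}

We first treat the case in which the depth is bounded on the whole polytope. Suppose a point can be moved symmetrically without leaving the polytope. Each nearby hyperplane is then crossed with constant probability, so the bound on the depth limits their number. Points near the boundary cannot be moved in every direction. A barycentric subdivision shows that a typical point loses only a small fraction of the directions. The symmetric bodies we use are Macbeath regions \cite{Mac52} of faces.

\begin{lem}\label{lem:count}
Let $N\ge16$ and $0<\tau<1$. Let $P\subset\R^d$ be a polytope with at most $N$ facets. Let $V$ be a list of at most $N$ open halfspaces such that every point of $P$ has depth at most $M$. There is a function $J:P\to\{0,\dots,d\}$, with law $\Bin(d,\tau)$ under $U_P$, such that the points with $J=j$ have at most
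\[
N^{Cj}\Big(\frac{C(1+M/d)\log N}{\tau}\Big)^{d}
\]
distinct patterns.
\end{lem}

\begin{proof}
Volumes are taken in the relevant affine hull. We use the packing bound: if $Q$ is an origin-symmetric convex body, then a set $A$ is covered by at most $\vol(A+Q/2)/\vol(Q/2)$ translates of $Q$ centred in $A$.

\emph{The subdivision.} For a face $F$ of $P$, the average over $z\in F$ of $\vol((F-z)\cap(z-F))$ equals $2^{-\dim F}\vol(F)$, by Fubini's theorem \cite{Ste56}. So there is a point $z_F$ in the relative interior of $F$ for which
\[
Q_F=(F-z_F)\cap(z_F-F)\quad\text{satisfies}\quad\vol(Q_F)\ge2^{-\dim F}\vol(F).
\]
Since $\vol(F+Q_F/4)\le(5/4)^{\dim F}\vol(F)$, the face $F$ is covered by at most $10^d$ translates of $Q_F/2$.

The simplices $\mathrm{conv}(z_{F_0},\dots,z_{F_d})$, over all complete flags of faces $P=F_0\supset\dots\supset F_d$, triangulate $P$. Assign each $u\in P$ to a simplex containing it, and let $\alpha_0,\dots,\alpha_d$ be its barycentric coordinates. Let $J(u)$ be the number of indices $i<d$ with $\alpha_0+\dots+\alpha_i<\tau$. Under $U_P$, these partial sums are the order statistics of $d$ independent uniform variables on $[0,1]$. Hence $J\sim\Bin(d,\tau)$. If $J(u)=j$, splitting $\alpha_j$ into two parts gives
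\begin{equation}\label{eq:prism}
u=\tau\sum_{i=0}^jy_iz_{F_i}+(1-\tau)f,\qquad y_i\ge0,\quad\sum_{i=0}^jy_i=1,\quad f\in F_j .
\end{equation}

For $j=d$ the claimed count follows from \eqref{eq:sauer}, so let $j<d$. There are at most $N^j$ choices of $F_0,\dots,F_j$. Round each $y_i$ down to a multiple $\bar y_i$ of $1/(2j+2)$. Then $\sum_i\bar y_i\ge1/2$, and there are at most $8^{j+1}$ choices of $\bar y$. Fix the faces and $\bar y$. We count the patterns of the corresponding points \eqref{eq:prism}.

\emph{A symmetric body that fits at all these points.} Let $F=F_j$ and $B=F-F$. From now on, volumes are $(d-j)$-dimensional. For $i\le j$, put $Q_i=Q_{F_i}\cap B$. Since $F\subseteq F_i$, some translate of $Q_{F_i}/2$ meets $F$ in a set $G$ of volume at least $10^{-d}\vol(F)$. As $G-G\subseteq Q_i$, we get $\vol(Q_i)\ge10^{-d}\vol(F)$.

Define $Q=\tau\sum_{i\le j}\bar y_iQ_i$, a symmetric convex subset of $B$. By the Brunn--Minkowski inequality,
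\[
\vol(Q)\ge(\tau/20)^d\,\vol(F).
\]
Moreover, $\bar y_iQ_i\subseteq y_iQ_i$ and $z_{F_i}+Q_i\subseteq P$. Therefore
\begin{equation}\label{eq:fits}
u+Q\subseteq P\quad\text{for every point $u$ of the form \eqref{eq:prism} whose $y$ rounds to $\bar y$.}
\end{equation}

\emph{A net for $F$.} Write each $h\in V$ as $\{a_h>0\}$, and let $\lambda_h$ be the linear part of $a_h$. Let $g$ be uniform on $Q$, and let $\sigma_h$ be the median of $|\lambda_h(g)|$. Either $\lambda_h(g)$ is identically zero, or it has a symmetric log-concave density. In the latter case $|\lambda_h(g)|$ has a log-concave tail function. In both cases, $\Pr[|\lambda_h(g)|>t\sigma_h]\le2^{-t}$ for $t\ge1$.

Take $t=\log_2(2N)$. At least half of $Q$ satisfies $|\lambda_h|\le t\sigma_h$ for all $h$. Shrinking that part by the factor $t$ shows that the symmetric convex body
\[
Q'=\{x\in Q:\ |\lambda_h(x)|\le\sigma_h\text{ for all }h\in V\}
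\]
has volume at least $\frac12t^{-d}\vol(Q)$. The set $F+Q'/2$ lies in a translate of $2B$, and $\vol(B)\le4^d\vol(F)$ by the Rogers--Shephard inequality \cite{RS57}. By the packing bound, $F$ is covered by at most $(C\log N/\tau)^d$ sets $f_0+Q'$ with $f_0\in F$.

\emph{Patterns near one point of the net.} Fix $f_0$ and consider the points \eqref{eq:prism} with $f\in f_0+Q'$. Let $u_0$ be the point with the same $y$ and with $f_0$ in place of $f$. Then $|a_h(u)-a_h(u_0)|\le\sigma_h$. Each $h$ falls into one of three classes.
\begin{itemize}
\item If $a_h(u_0)>\sigma_h$, then $u\in h$.
\item If $a_h(u_0)\le-\sigma_h$, then $u\notin h$.
\item Otherwise $h$ is \emph{undecided}. Then $\sigma_h>0$ and $\Pr[u_0+g\in h]\ge\Pr[\lambda_h(g)\ge\sigma_h]=1/4$.
\end{itemize}
By \eqref{eq:fits}, the point $u_0+g$ always has depth at most $M$. So at most $4M$ halfspaces are undecided. The classification depends only on $y$, which has $j$ degrees of freedom. By \eqref{eq:sauer}, there are at most $(2N+1)^j$ classifications, and each allows at most $(e(1+4M/d))^d$ patterns.

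Multiplying the numbers of choices, the total is at most
\[
N^j\cdot8^{j+1}\cdot(C\log N/\tau)^d\cdot(2N+1)^j\cdot(e(1+4M/d))^d.\qedhere
\]
\end{proof}

We pass from maximum depth to expected depth by random sampling, in the manner of \cite{HW87,CS89}.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Since $\mu$ has a density, we may take all the halfspaces to be open. Let $L=\log N$, and form $S\subseteq V$ by including each halfspace independently with probability $p=d/((d+M)L)$.

By \eqref{eq:sauer}, there are at most $e^{4dL}$ pairs of patterns. So, with probability at least $1-e^{-dL}>1/2$, any two patterns that agree on $S$ differ in at most $5dL/p=5(d+M)L^2$ places. By Markov's inequality, with probability at least $1/2$ we have $\E_\mu|x_S(u)|\le2pM\le2d/L$. Fix an $S$ with both properties. Comparison with the law on $\{0,1\}^S$ proportional to $N^{-|x|}$ gives
\[
H(x_S(u))\le L\cdot\E|x_S(u)|+1\le3d .
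\]

Let $P$ be the closure of the cell of $K$ determined by $x_S(u)$. Almost surely it is a polytope with at most $2N$ facets. Its maximum depth $M_P$ is at most $|x_V(u)|+5(d+M)L^2$. This includes the boundary of $P$, because the halfspaces are open. Hence
\[
\E(1+M_P/d)\le6L^2(1+M/d).
\]
Let $D_P$ be the divergence from $U_P$ of the law of $u$ given its cell. The chain rule gives $\E D_P\le D$.

Apply Lemma~\ref{lem:count} in each cell, with $2N$ in place of $N$ and with $\tau=1/L$. By (F2),
\[
\E J\le\E D_P+d\log(1-\tau+e\tau)\le D+2d/L .
\]
Describe $x_V(u)$ by giving first $x_S(u)$, then $J$, and then one of the patterns counted in Lemma~\ref{lem:count}. By Jensen's inequality,
\[
H(x_V(u))\le3d+\log(d+1)+CL\,(D+2d/L)+d\log\big(CL^4(1+M/d)\big),
\]
which implies the stated bound.
\end{proof}

\section{Conclusion and Open Questions}

Theorems~\ref{thm:suppup}--\ref{thm:low} give the optimal form of Theorems 1--3 of \cite{GMP20}, up to logarithmic factors. The dependence on the number of classifiers is quadratic for every number of stages. In a single stage, the dependence on the sparsity is quadratic as well.

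We have not optimized the logarithmic factors. The instances for Theorems~\ref{thm:supplow}(a) and~\ref{thm:low} use private entries that are polynomially smaller than the other entries, as the model of \cite{GMP20} permits. Our results do not determine the complexity when all nonzero entries have comparable size, although Theorem~\ref{thm:supplow}(b) still applies there. They also leave open the complexity of schemes whose query matrix is deterministic.

\end{document}
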